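\documentclass[oneside,10pt]{article}
\usepackage[b5paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\si}{\sigma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A short proof of the exact continuity bound for the quantum $f$-entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous convex function $f$ on $[0,1]$, Pinelis determined how much the $f$-entropy $-\tr f(\rho)$ can differ between two density matrices of finite dimension $d\ge2$ at a given trace distance. His theorem contains the Fannes--Audenaert inequality.

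This note gives a short proof of the theorem, for all values of the distance. Apart from the spectral theorem, it uses only Jensen's inequality for finite sums and the monotonicity of the chord slopes of a convex function. Continuity of $f$ is not needed.
\end{abstract}

\noindent{\small\emph{Keywords:} quantum $f$-entropy; trace distance; Fannes--Audenaert inequality; convex functions.\\
\emph{Mathematics subject classification:} 15A42, 26D15, 94A17.}

\section{Summary and discussion}

Fix an integer $d\ge2$. A density matrix is a positive-semidefinite $d\times d$ matrix of trace $1$. The trace distance between density matrices $\rho$ and $\si$ is
\begin{equation}\label{eq:T}
T(\rho,\si):=\tfrac12\tr|\rho-\si|=\max_P\tr P(\rho-\si)\in[0,1],
\end{equation}
where $P$ runs over the orthogonal projectors. The second equality holds because $\rho-\si$ has trace $0$ and the maximum is the sum of its positive eigenvalues.

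For a convex function $f\colon[0,1]\to\R$, the $f$-entropy of $\rho$ is
\[
S_f(\rho):=-\tr f(\rho).
\]
The choice $f(x)=x\log_2x$ gives the von Neumann entropy. Fannes \cite{fannes} bounded the change of that entropy in terms of $d$ and the trace distance, and Audenaert \cite{audenaert} found the best such bound; see also \cite[Theorem~3.8]{petz}. Zhang \cite{zhang} treated the Tsallis entropies. The general result is the following theorem of Pinelis \cite[Theorem~1]{pinelis}, who stated it for continuous $f$.

\begin{theorem}\label{th:main}
Let $f\colon[0,1]\to\R$ be convex, and for $u\in[0,1]$ put
\[
\De_{f;d}(u):=f(1)-f(1-u)-(d-1)\Big(f\Big(\frac u{d-1}\Big)-f(0)\Big).
\]
If $\rho$ and $\si$ are $d\times d$ density matrices and $\ep=T(\rho,\si)$, then
\begin{equation}\label{eq:main}
|S_f(\rho)-S_f(\si)|\le\De_{f;d}(\ep).
\end{equation}
For every $\ep\in[0,1]$, equality holds for some pair at trace distance $\ep$.
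\end{theorem}

The modulus of continuity of $S_f$ can be read off from this, as in \cite{pinelis}.

\begin{corollary}\label{cor:mod}
For every convex $f\colon[0,1]\to\R$ and every $\ep\in[0,1]$,
\[
\max_{T(\rho,\si)\le\ep}|S_f(\rho)-S_f(\si)|=\De_{f;d}\big(\min(\ep,1-\tfrac1d)\big).
\]
\end{corollary}

The contribution of this note is the proof of Theorem~\ref{th:main}, given in Section~\ref{proofs}. Its main point is that, for probability vectors $p$ and $q$, one inequality for a single coordinate, \eqref{eq:key} below, already sums to the exact bound. No extremal problem has to be solved.

The proof in \cite{pinelis} first reduces to probability vectors by the two-sided eigenvalue perturbation inequality \cite[(IV.62)]{bhatia}. It then smooths $f$ and identifies a maximizing pair through majorization, several perturbations, and an induction on $d$.

Earlier, Hanson and Datta \cite{hd17,hd19} had obtained Corollary~\ref{cor:mod} for strictly convex $f$, within a larger family of entropies and together with the cases of equality. They construct the majorization-minimal state of a trace-distance ball and use the semigroup and order-preserving properties of this construction. Their bound assumes only $T(\rho,\si)\le\ep$, so it is constant for $\ep\ge1-\frac1d$, where the bound \eqref{eq:main} decreases.

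For the von Neumann entropy there are short proofs by coupling \cite{petz}, by the Jordan decomposition and data processing \cite{abdjcg}, and by relative entropy with respect to a comparison state \cite{bcklz}. These use special properties of the logarithm. Berta, Lami and Tomamichel \cite{blt} instead represent the entropy as an integral of hockey-stick divergences and estimate the integrand on five ranges of the parameter. Their estimates could be reweighted to cover other $f$ when $\ep\le1-\frac1d$. The proof below needs no integral representation, majorization, eigenvalue perturbation theorem, induction, or approximation of $f$.

\begin{remark}
Several ingredients are borrowed. Estimating coordinate by coordinate and then applying Jensen's inequality is the method of Fannes \cite{fannes}, used for generalized entropies by Naudts \cite{naudts}. It gives the exact bound here because increases and decreases are compared with different chords. The splitting of $p-q$ into positive and negative parts and the extremal pair appear in \cite{audenaert}. For $d=2$, the two chord comparisons are those of the induction base in \cite{pinelis}. Passing to the diagonal of $\si$ in an eigenbasis of $\rho$ is the standard dephasing argument, and \eqref{eq:peierls} is Peierls's inequality. Finally, the idea of placing $\ep$ between two numbers at which the bound is known comes from \cite{audenaert,pinelis}. The two numbers used here are different ones, chosen so that \eqref{eq:T} suffices to compare them with $\ep$.
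\end{remark}

\section{Proofs}\label{proofs}

Adding a constant to $f$ changes neither side of \eqref{eq:main}, so assume throughout that $f(0)=0$. Write $\De:=\De_{f;d}$. Since $f$ is convex, $\De$ is concave on $[0,1]$. Recall also that the slope $\frac{f(y)-f(x)}{y-x}$ of $f$ over an interval $[x,y]$ is nondecreasing in each endpoint.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By symmetry, it suffices to show that
\[
D:=\tr f(\rho)-\tr f(\si)\le\De(\ep).
\]
Since $\De$ is concave, it is enough to prove $D\le\De(u)$ for one $u\in[0,\ep]$ and for one $u\in[\ep,1]$.

\smallskip
\emph{A point in $[0,\ep]$.}
Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\rho$, with eigenvalues $p_i$, and put $q_i:=\langle e_i,\si e_i\rangle$. Jensen's inequality, applied to the spectral decomposition of $\si$, gives $f(q_i)\le\langle e_i,f(\si)e_i\rangle$. Hence
\begin{equation}\label{eq:peierls}
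D\le\sum_{i=1}^d\big(f(p_i)-f(q_i)\big).
\end{equation}
Put
\[
a_i:=\max(p_i-q_i,0),\qquad b_i:=\max(q_i-p_i,0),\qquad \de:=\sum_i a_i=\sum_i b_i.
\]
Taking for $P$ in \eqref{eq:T} the projector onto the span of the $e_i$ with $p_i>q_i$, we get $\de\le\ep$. If $\de=0$, then \eqref{eq:peierls} says $D\le0=\De(\de)$. If $\de>0$, then for every $i$
\begin{equation}\label{eq:key}
f(p_i)-f(q_i)\le\frac{a_i}{\de}\big(f(1)-f(1-\de)\big)-f(b_i).
\end{equation}
Indeed, both sides vanish if $p_i=q_i$. If $p_i>q_i$, then $q_i\le\sum_j\min(p_j,q_j)=1-\de$, so the slope of $f$ over $[q_i,p_i]$ is at most its slope over $[1-\de,1]$. If $p_i<q_i$, the slope over $[p_i,q_i]$ is at least the slope over $[0,b_i]$.

At least one $b_i$ is $0$, and the other $d-1$ add up to $\de$. Summing \eqref{eq:key} and applying Jensen's inequality to these $d-1$ numbers, we obtain
\[
D\le f(1)-f(1-\de)-(d-1)f\Big(\frac\de{d-1}\Big)=\De(\de).
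\]

\emph{A point in $[\ep,1]$.}
Let $\mu$ be the least eigenvalue of $\si$. Then $\si\ge\mu I\ge\mu\rho$, so $\rho-\si\le(1-\mu)\rho$, and \eqref{eq:T} gives $\ep\le1-\mu$. Summing the inequalities $f(p_i)\le p_if(1)$ gives $\tr f(\rho)\le f(1)$. By Jensen's inequality for the other $d-1$ eigenvalues of $\si$,
\[
D\le f(1)-f(\mu)-(d-1)f\Big(\frac{1-\mu}{d-1}\Big)=\De(1-\mu).
\]
This proves \eqref{eq:main}.

\smallskip
Finally, for any $\ep\in[0,1]$, the matrices
\[
\rho=\diag(1,0,\dots,0),\qquad
\si=\diag\Big(1-\ep,\frac\ep{d-1},\dots,\frac\ep{d-1}\Big)
\]
satisfy $T(\rho,\si)=\ep$ and $D=\De(\ep)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mod}]
By Theorem~\ref{th:main}, the maximum in question is that of $\De$ over $[0,\ep]$. Jensen's inequality gives $\De(u)\le f(1)-d\,f(\frac1d)=\De(1-\frac1d)$ for all $u\in[0,1]$. Being concave, $\De$ is therefore nondecreasing on $[0,1-\frac1d]$, and the formula follows.
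\end{proof}

\begin{thebibliography}{99}\small

\bibitem{audenaert}
K.~M.~R. Audenaert.
A sharp continuity estimate for the von Neumann entropy.
\emph{J. Phys. A}, 40:8127--8136, 2007. arXiv:quant-ph/0610146.

\bibitem{abdjcg}
K.~M.~R. Audenaert, B.~Bergh, N.~Datta, M.~G. Jabbour, \'A.~Capel, and P.~Gondolf.
Continuity bounds for quantum entropies arising from a fundamental entropic inequality.
\emph{IEEE Trans. Inform. Theory}, 71:7029--7038, 2025. arXiv:2408.15306.

\bibitem{bcklz}
M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami, and J.~A. Zeiss.
Sharp continuity of quantum conditional entropy.
arXiv:2607.24687, 2026.

\bibitem{blt}
M.~Berta, L.~Lami, and M.~Tomamichel.
Continuity of entropies via integral representations.
\emph{IEEE Trans. Inform. Theory}, 71:1896--1908, 2025. arXiv:2408.15226.

\bibitem{bhatia}
R.~Bhatia.
\emph{Matrix Analysis}. Springer, 1997.

\bibitem{fannes}
M.~Fannes.
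A continuity property of the entropy density for spin lattice systems.
\emph{Comm. Math. Phys.}, 31:291--294, 1973.

\bibitem{hd17}
E.~P. Hanson and N.~Datta.
Tight uniform continuity bound for a family of entropies.
arXiv:1707.04249, 2017.

\bibitem{hd19}
E.~P. Hanson and N.~Datta.
Universal proofs of entropic continuity bounds via majorization flow.
arXiv:1909.06981, 2019.

\bibitem{naudts}
J.~Naudts.
Continuity of a class of entropies and relative entropies.
arXiv:math-ph/0208038, 2002.

\bibitem{petz}
D.~Petz.
\emph{Quantum Information Theory and Quantum Statistics}. Springer, 2008.

\bibitem{pinelis}
I.~Pinelis.
Modulus of continuity of the quantum $f$-entropy with respect to the trace distance.
\emph{Math. Inequal. Appl.}, 24(4):955--963, 2021. arXiv:2107.10112.

\bibitem{zhang}
Z.~Zhang.
Uniform estimates on the Tsallis entropies.
\emph{Lett. Math. Phys.}, 80:171--181, 2007.

\end{thebibliography}

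\end{document}
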